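# PAC Learning to Sample by Crossover: Generating Every Context-Free Language in Polynomial Time from Examples and a Checker

Claude

*Autonomous unpublished manuscript*

## Abstract

Kalavasis, Li and Zampetakis study PAC learning to sample as a quantitative model of language generation, and ask which properties of a distribution make it tractable. The known general algorithms rely on oracles that already sample from and count the languages in the class. We show that these oracles are unnecessary for a large family of targets.

Our algorithm repeatedly exchanges a substring between two training examples, keeping the exchange only if a checker accepts both results. We prove that it PAC learns to sample *every context-free language* in polynomial time. The grammar is unknown and may be ambiguous, and the language may have exponentially small density.

This follows from a general theorem. The algorithm succeeds whenever a typical string has a bracketing in which each phrase shares logarithmically many bits of pointwise mutual information with its context. Its cost is exponential in this number of bits, which is necessary. For languages satisfying the condition, an offline ERM oracle can replace the checker, so that positive examples and ERM alone suffice.

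## 1 Introduction

Language generation in the limit [KM24] shows that producing new strings of a language can be possible when identifying the language is not. It says little about the resources required. Kalavasis, Li and Zampetakis [KLZ26] therefore turn to the model of De, Diakonikolas and Servedio [DDS15]. There a learner receives uniformly random strings of an unknown language and must output a sampler that is close to uniform on it.

Both papers give general reductions for this task, and both reductions assume that sampling is already solved. The first [DDS15] needs sampling and counting oracles for the class, an online learner and a statistical query (SQ) learner. The second [KLZ26] replaces the online learner by empirical risk minimization (ERM), but must sample from intersections of up to $n$ concepts. This is out of reach for the standard families of formal languages. For example, finding one string in an intersection of automata is NP-hard, since an automaton can check a clause.

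Consider the example that motivates [KLZ26], the language of valid programs. We have a corpus of programs and a compiler that tells us whether a string is valid. The corpus is an exponentially small part of the language, and the language is an exponentially small part of all strings.

> *Can a corpus and a checker be turned, in polynomial time, into a generator for essentially the whole language?*

We prove that they can, for every context-free language and for many other targets. The algorithm never constructs a grammar or a parse tree. It only recombines its training data.

## 2 PAC Language Generation with a Checker

Let $\Sigma$ be a finite alphabet with at least two letters, let $\Omega=\Sigma^n$, and let $P$ be a distribution on $\Omega$. The main case is the uniform distribution $U_L$ on a nonempty language $L\subseteq\Omega$. A *checker* for $P$ is an oracle for a function $f$ proportional to $P$. For $U_L$ it is a membership oracle. It answers questions about complete strings only.

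**Definition 1 (PAC learning to sample).** An algorithm $(\varepsilon,\delta)$-PAC learns to sample $P$ if, from i.i.d. examples of $P$, it computes a sampler with the following guarantee. With probability at least $1-\delta$, the output law of the sampler, *conditioned on the training data*, is within total variation distance $\varepsilon$ of $P$. It does so *with a checker* if the learner and the sampler may query $f$.

Without the checker this is the definition in [DDS15, KLZ26]. The conditioning rules out replaying the training set. The version with a checker is a black-box form of the setting of Risteski and Vuong [RV26], where the learner has examples and the parameters of the model. They show that it is cryptographically hard in general.

We now define the property that makes it easy. For $S\subseteq[n]$, write $\bar S$ for the complement and $P_S$ for the marginal on $S$. We call $x_S$ a *phrase* and $x_{\bar S}$ its *context*. Put

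$$\kappa_S(x)=\frac{P(x)}{P_S(x_S)\,P_{\bar S}(x_{\bar S})},$$

with $\kappa_S(x)=0$ if $P(x)=0$. Thus $\log\kappa_S(x)$ is the pointwise mutual information between the phrase and its context. On the support of $P$ we have $\kappa_{[n]}=1$.

Fix a family of $M$ nonempty subsets of $[n]$, called *masks*, that includes $[n]$ and all singletons. Unless stated otherwise the masks are the intervals, so $M\le n^2$. A *bracketing* is a binary tree of masks with root $[n]$ and singleton leaves, in which every internal node is the disjoint union of its two children.

**Definition 2 (Width).** The width of a string $x$ under $P$ is the minimum, over all bracketings, of the largest $\kappa_S(x)$ at a node $S$. We write

$$\zeta_P(K)=\Pr_{x\sim P}[\text{the width of }x\text{ exceeds }K].$$

A family of distributions has *polynomial width* if $\zeta_P(K)\le\varepsilon$ for some $K=\mathrm{poly}(n,1/\varepsilon)$, for every member $P$ and every $\varepsilon>0$.

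Different strings may use different bracketings, and the learner is told none of them.

## 3 Main Results

The *crossover* of $x,y\in\Omega$ at a mask $S$ is the pair

$$x'=(y_S,x_{\bar S}),\qquad y'=(x_S,y_{\bar S}).$$

Primes on $x$ and $y$ have this meaning throughout. All our positive results use one sampler.

> **Algorithm 1 (Crossover sampler).** Input: examples $Z=(Z^1,\dots,Z^N)$, a checker $f$, an integer $T$.
>
> 1. Let $(X^1,\dots,X^N)$ be a uniformly random permutation of $Z$. Draw $t$ uniformly from $\{0,\dots,T-1\}$.
> 2. Repeat $t$ times. Choose indices $i\ne j$ and a mask $S$ uniformly. Replace $(X^i,X^j)=(x,y)$ by its crossover $(x',y')$ with probability
> $$\frac{f(x')f(y')}{f(x)f(y)+f(x')f(y')}.$$
> 3. Output $X^1$.

For a language, Step 2 makes the exchange with probability $1/2$ if both new strings are valid, and otherwise does nothing. Every call restarts from the same $Z$ with fresh coins. We write $\mathsf{Gen}_Z$ for the output law given $Z$.

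**Result I.** Our first result answers the question of the introduction.

**Informal Theorem I** (see Theorem 12). *Given a checker, the length-$n$ strings of any context-free grammar of size $m$ can be PAC learned to sample in time $\mathrm{poly}(n,m,1/\varepsilon,\log(1/\delta))$. The sampler never outputs an invalid string. The same holds for every subset of these strings with inverse-polynomial relative density.*

The subset can be arbitrary, such as the programs that parse and also pass some semantic test. To our knowledge, no polynomial-time algorithm of this kind was known even for nondeterministic finite automata.

**Result II.** Grammars enter the proof only through their width.

**Informal Theorem II** (see Theorem 5 and Proposition 17). *For every distribution $P$ and every $K$, Algorithm 1 reaches error $\zeta_P(K)+\varepsilon$ with $\mathrm{poly}(n,|\Sigma|,K,1/\varepsilon)$ examples and steps. A polynomial dependence on $K$ is necessary for every algorithm.*

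This also covers probabilistic context-free grammars, hidden Markov models, and distributions of low rank across the cuts of a tree.

**Result III.** We then remove the checker and return to the exact model of [KLZ26].

**Informal Theorem III** (see Theorem 15). *Every class $C$ of polynomial width can be PAC learned to sample in oracle-polynomial time from positive examples and an offline ERM oracle for $C$. The resulting sampler makes no oracle calls.*

For these classes, the sampling oracle, the counting oracle and the SQ learner can all be deleted from the reduction of [KLZ26]. Some restriction on the class is needed: assuming unique signatures, [KLZ26] construct a class with efficient ERM that is hard to learn to sample.

Two limitations should be kept in mind. Our polynomials have large degree, which we have not optimized. Also, the samplers of Results I and II call the checker while generating. Under a standard assumption, examples alone do not suffice even for deterministic automata (Proposition 18).

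### 3.1 Technical Overview

**Local moves.** One could start a local Markov chain at a training example. Now take the regular language of $\sqrt n$ blocks, each equal to $0^{\sqrt n}$ or $1^{\sqrt n}$. It has $2^{\sqrt n}$ strings at pairwise distance at least $\sqrt n$. The chain is frozen, and the examples cover almost none of the strings.

**Bottom-up sampling.** One could build a sampler for each phrase from samplers for its two halves, using rejection. Each level can multiply the cost and the error by $\mathrm{poly}(K)$. The result is superpolynomial even for balanced trees.

**Our approach.** Algorithm 1 does not mix in the usual sense. For instance, it preserves the number of occurrences of each letter at each position. We prove only that a *single member* of the population forgets the training set.

Let $Q$ be the law of one member given the training set and some other members, and let $\rho=Q/P$. Two entropy arguments show that $Q$ is an approximate equilibrium. This means that no test fixed in advance distinguishes $Q$ from $P$, and that

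$$\rho(x)\rho(y)\approx\rho(x')\rho(y')$$

for valid crossovers. The first property is weak, since the empirical distribution of the training set has it too. The main work is to show that the two together force $\rho\approx1$.

Let $a_S(u)$ be the average of $\rho$ over the contexts in which the phrase $u$ has $\kappa_S\le K$. Such phrases and contexts form a dense weighted bipartite graph, and its four-cycles are valid crossovers. Counting four-cycles, we prove that

$$a_{A\cup B}(x_{A\cup B})\approx a_A(x_A)\,a_B(x_B)$$

for typical $x$ whenever $\kappa_A,\kappa_B,\kappa_{A\cup B}$ are at most $K$. Each relation follows directly from the equilibrium property, so errors add along a bracketing instead of multiplying. At a leaf, $a_S\approx1$ by the first property. At the root, $a_{[n]}=\rho$. Hence $\rho\approx1$.

## 4 Related Work

**Sampling from a known grammar.** When the grammar is given, Gore et al. [GJKSM97] sample its length-$n$ strings in quasi-polynomial time. Polynomial time was reached by Arenas et al. [ACJR21] for automata and by Meel and de Colnet [MdC26] for grammars. These algorithms work on the states or nonterminals. Ours needs examples but no representation of the language.

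**Learning grammars.** Deterministic automata are learnable with membership and equivalence queries [Ang87]. Distribution-free learning of nondeterministic automata and context-free grammars is cryptographically hard even with membership queries [AK95]. Efficient grammar learners treat subclasses, such as substitutable languages [CE07]. Positive examples together with a validity oracle are studied in [Val84, HKKT18, HMVZ26]. Our width bound for grammars rests on the substitution property behind the interchange lemma [ORW85].

**Crossover.** The algorithm itself is classical. Liang and Wong [LW00] use crossover in population Monte Carlo. Catoni and Mainguy [CM16] apply it to a sample of sentences, given sets of interchangeable expressions. Convergence rates for recombination are known for product measures [RRS98] and high-temperature Ising models [CS24]. Our contribution is a guarantee for all targets of small width.

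**Starting a chain from data.** The closest general result is due to Koehler, Lee and Vuong [KLV25]. They show that a chain started from a training example samples well if it has few slow modes. We allow exponentially many modes. Section 6.1 uses two known tools: entropy dissipation as in the locally stationary distributions of [LMRRW24], and the conditioning argument of [Mon08, RT12]. Section 6.4 adapts the intersection of ERM hypotheses from [KLZ26]. The argument in Section 6.2 is, to our knowledge, new.

## 5 The Width of Natural Families

Every context-free grammar can be put in Chomsky normal form with polynomial overhead, so we assume this form.

**Proposition 3.** *Let the masks be the intervals, and let $K\ge1$.*

1. *If $P$ is uniform on the length-$n$ strings of a grammar with $m$ nonterminals, then $\zeta_P(K)\le mn^2/K$.*
2. *If the rules have nonnegative weights and $P(x)$ is proportional to the total weight of the parse trees of $x$, then $\zeta_P(K)\le mn^2/\sqrt K$.*
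3. *If the matrix $P(x_S,x_{\bar S})$ has rank at most $r$ at every node $S$ of some fixed bracketing, then $\zeta_P(K)\le 2nr/K$.*

*Proof.* (1) Let $L$ be the support of $P$. Fix an interval $I$ and a nonterminal $V$. Let $A$ be the set of phrases on $I$ derivable from $V$. Let $B$ be the set of contexts that are derivable from the start symbol with $V$ in place of the phrase. Then $A\times B\subseteq L$. Put $p=|A||B|/|L|$.

For $x\in A\times B$ we have $P_I(x_I)\ge|B|/|L|$ and $P_{\bar I}(x_{\bar I})\ge|A|/|L|$, so $\kappa_I(x)\le1/p$. A parse tree is a bracketing. Hence a string of width above $K$ lies in one of these rectangles with $p<1/K$. There are at most $mn^2$ rectangles.

(2) Draw a parse tree with probability proportional to its weight. Let $R(x)$ be the probability that it yields $x$ and has a node labelled $V$ that spans $I$. The measure $R$ is a function of $x_I$ times a function of $x_{\bar I}$. If its total mass is $p>0$, then on its support

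$$R(x)=\frac{R_I(x_I)R_{\bar I}(x_{\bar I})}{p}\le\frac{P(x)}{p\,\kappa_I(x)}.$$

So $R(\kappa_I>K)\le\min\{p,1/(pK)\}\le K^{-1/2}$. Sum over $I$ and $V$.

(3) The matrix $P(u,v)/\sqrt{P_S(u)P_{\bar S}(v)}$ has operator norm at most $1$ by Cauchy–Schwarz, and rank at most $r$. Its squared Frobenius norm equals $\mathbb E_P\,\kappa_S$, which is therefore at most $r$. Apply Markov's inequality at each of the $2n-1$ nodes. ∎

Small width survives conditioning on any event of moderate probability.

**Lemma 4.** *If $P'\le\Lambda P$ pointwise, then for every $b\ge1$,*

$$\zeta_{P'}(\Lambda b^2K)\le\Lambda\,\zeta_P(K)+2M/b.$$

*Proof.* For any set $S$, the $P'$-probability that $P_S(x_S)>bP'_S(x_S)$ is at most $1/b$. Exclude this event for all masks and their complements. For the remaining strings, each $\kappa_S$ under $P'$ is at most $\Lambda b^2$ times its value under $P$. The strings of width above $K$ under $P$ have $P'$-mass at most $\Lambda\zeta_P(K)$. ∎

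## 6 Algorithms for PAC Learning to Sample

The following theorem holds for any family of masks.

**Theorem 5.** *Let $K\ge1$ and $\varepsilon\in(0,1)$. Put $\ell=n\ln|\Sigma|$ and*

$$\eta=\Big(\frac{\varepsilon}{13M^2K^2|\Sigma|}\Big)^{20},\qquad N=3+\Big\lceil\frac{768\,\ell}{\eta^4}\Big\rceil,\qquad T=\Big\lceil\frac{32MN\ell}{\eta^2}\Big\rceil .$$

*For every distribution $P$ on $\Omega$, Algorithm 1 with a checker for $P$ satisfies*

$$\mathbb E_{Z\sim P^{\otimes N}}\,\mathrm{TV}(\mathsf{Gen}_Z,P)\le\zeta_P(K)+\varepsilon .$$

### 6.1 The population reaches an approximate equilibrium

Let $Q$ be a random distribution on $\Omega$. Put $\rho(x)=Q(x)/P(x)$ if $P(x)>0$, and $\rho(x)=1$ otherwise.

**Definition 6.** $Q$ is an *$\eta$-equilibrium* for $P$ if

- **(E1)** $\mathbb E\,Q=P$;
- **(E2)** $\|\mathbb E\,Q^{\otimes4}-P^{\otimes4}\|_1\le\eta^2$;
- **(E3)** for the crossover at each mask,
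$$\mathbb E\sum_{x,y}\min\{P(x)P(y),P(x')P(y')\}\,\big|\rho(x)\rho(y)-\rho(x')\rho(y')\big|\le\eta .$$

By (E1), $Q=\rho P$ almost surely, and $\mathbb E\rho(x)=1$ for every $x$.

**Lemma 7.** *With the parameters of Theorem 5, there is an $\eta$-equilibrium $Q$, jointly distributed with $Z$, such that $\mathbb E[Q\mid Z]=\mathsf{Gen}_Z$.*

*Proof.* Let $\Pi=P^{\otimes N}$, and let $B_{ijS}$ be the Markov kernel of Step 2 for the choice $(i,j,S)$. Crossover is an involution, and $B_{ijS}$ resamples the state from $\Pi$ conditioned on its orbit. So it preserves $\Pi$.

Let $X$ be the final population. Unconditionally $X\sim\Pi$. Given $(Z,t)$, its members are exchangeable because of the initial shuffle.

Draw an independent $r$ uniformly from $\{0,\dots,N-4\}$ and set

$$W=(Z,t,r,X^5,\dots,X^{r+4}).$$

Let $Q_k$ be the law of $(X^1,\dots,X^k)$ given $W$, and let $Q=Q_1$. Then (E1) holds and $\mathbb E[Q\mid Z]=\mathsf{Gen}_Z$.

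*Proof of (E2).* Let $H_j=H(X^1\mid Z,t,X^2,\dots,X^{j+1})\in[0,\ell]$. By exchangeability and the chain rule, for fixed $r$,

$$\mathbb E\,\mathrm{KL}(Q_4\|Q^{\otimes4})=\sum_{j=1}^3(H_r-H_{r+j}).$$

The sum over $r$ telescopes and is at most $6\ell$. Pinsker's and Jensen's inequalities give

$$\mathbb E\|Q_4-Q^{\otimes4}\|_1\le\sqrt{12\ell/(N-3)}\le\eta^2/8. \tag{1}$$

Since $\mathbb EQ_4=P^{\otimes4}$, (E2) follows.

*Proof of (E3).* Let $\nu_s$ be the law of the population after $s$ steps, given $Z$. Then $\mathbb E\,\mathrm{KL}(\nu_0\|\Pi)$ is the mutual information between $Z$ and the initial population, so it is at most $N\ell$.

Each kernel $B=B_{ijS}$ resamples $\Pi$ within the blocks of a partition. The chain rule therefore gives

$$\mathrm{KL}(\nu\|\Pi)=\mathrm{KL}(\nu\|\nu B)+\mathrm{KL}(\nu B\|\Pi).$$

By convexity of KL and exchangeability,

$$\mathrm{KL}(\nu_s\|\Pi)-\mathrm{KL}(\nu_{s+1}\|\Pi)\ge\frac1M\sum_S\mathrm{KL}(\nu_s\|\nu_sB_{12S}).$$

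Sum over $s<T$ and apply Pinsker's and Jensen's inequalities. For each mask $S$, with $B=B_{12S}$,

$$\mathbb E\|\nu_t-\nu_tB\|_1\le\sqrt{2MN\ell/T}\le\eta/4 .$$

The kernel $B$ reads and changes only members 1 and 2. Marginalizing to members $1,2,5,\dots,r+4$ gives $\mathbb E\|Q_2-Q_2B\|_1\le\eta/4$. Together with (1), this yields $\mathbb E\|Q^{\otimes2}-Q^{\otimes2}B\|_1\le\eta/2$.

Finally, put $p=P(x)P(y)$ and $p'=P(x')P(y')$. When $p+p'>0$,

$$(Q^{\otimes2}-Q^{\otimes2}B)(x,y)=\frac{pp'}{p+p'}\big(\rho(x)\rho(y)-\rho(x')\rho(y')\big).$$

Since $pp'/(p+p')\ge\frac12\min\{p,p'\}$, (E3) follows. ∎

### 6.2 Key result: equilibria are close to the target

**Theorem 8.** *Let $\eta\in(0,1)$ and $K\ge1$. Every $\eta$-equilibrium $Q$ for $P$ satisfies*

$$\mathbb E\,\mathrm{TV}(Q,P)\le\zeta_P(K)+13M^2K^2|\Sigma|\,\eta^{1/20}.$$

In this subsection $\mathbb E$ is over $Q$. A *weight* is a function with values in $[0,1]$ that does not depend on $Q$.

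**Lemma 9 (Fixed tests).** *For every weight $w$ on $\Omega^3$,*

$$\mathbb E\sum_{x,z}Q(x)Q(z)\Big|\sum_y\big(Q(y)-P(y)\big)w(x,z,y)\Big|\le\eta .$$

*Proof.* Let $\tilde w(x,z,y)=w(x,z,y)-\sum_{y_0}P(y_0)w(x,z,y_0)$, which lies in $[-1,1]$. The inner sum equals $\sum_yQ(y)\tilde w(x,z,y)$. By Cauchy–Schwarz, the square of the left side is at most the integral of $\tilde w(x,z,y_1)\tilde w(x,z,y_2)$ against $\mathbb EQ^{\otimes4}$. The integral against $P^{\otimes4}$ is zero, so (E2) bounds it by $\eta^2$. ∎

For a mask $S$, write strings as $(u,v)$, with phrase $u$ and context $v$. Define

$$\Gamma_S(u,v)=P(u,v)\,\mathbf 1\{\kappa_S(u,v)\le K\},\qquad \bar\Gamma_S(u)=\sum_v\Gamma_S(u,v),$$

$$a_S(u)=\frac{1}{\bar\Gamma_S(u)}\sum_v\Gamma_S(u,v)\rho(u,v),$$

with $a_S(u)=1$ if $\bar\Gamma_S(u)=0$. These definitions give

$$\mathbb E\,a_S(u)=1,\qquad \bar\Gamma_S(u)\,a_S(u)\le Q_S(u),\qquad a_{[n]}=\rho. \tag{2}$$

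The next lemma says that $a_S(u)$ is insensitive to how the contexts are weighted, even if the weighting depends on another string drawn from $Q$.

**Lemma 10 (Averaging out the context).** *For every mask $S$ and every weight $w$ on $\Omega^2$,*

$$\mathbb E\sum_zQ(z)\sum_u\Big|\sum_v\Gamma_S(u,v)\,w(u,v;z)\big(\rho(u,v)-a_S(u)\big)\Big|\le7K\eta^{1/4}.$$

*Proof.* Let $\pi=P_S\otimes P_{\bar S}$, and put $g=\Gamma_S/(K\pi)$ on the support of $\pi$. Then $0\le g\le1$ and $\pi g\le P$. We write $\operatorname{avg}$ for averages over independent $u,u'\sim P_S$ and $v,v'\sim P_{\bar S}$. Define

$$d(u)=\operatorname{avg}_v g(u,v),\qquad c(v,v')=\operatorname{avg}_u g(u,v)g(u,v'),$$

$$D(u,z)=\operatorname{avg}_v\, g(u,v)\,w(u,v;z)\big(\rho(u,v)-a_S(u)\big).$$

For a random function $F$, let $\|F\|=\mathbb E\sum_{u,z}P_S(u)Q(z)|F(u,z)|$. The quantity to bound is $K\|D\|$. By the definition of $a_S$,

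$$d(u)D(u,z)=\operatorname{avg}_{v,v'}\,g(u,v)g(u,v')\,w(u,v;z)\big(\rho(u,v)-\rho(u,v')\big). \tag{3}$$

Put $\gamma=\sqrt\eta$, and split (3) according to whether $c(v,v')<\gamma$.

*Small $c$.* Since $w\le1$ and $\mathbb E\rho=1$, this part has norm at most $2\operatorname{avg}_{v,v'}c\,\mathbf 1\{c<\gamma\}\le2\gamma$.

*Large $c$.* Insert the factor $1=\operatorname{avg}_{u'}g(u',v)g(u',v')/c(v,v')$. Write $x=(u,v)$ and $y=(u',v')$, so that the crossover at $S$ is $x'=(u',v)$, $y'=(u,v')$. Define

$$\mu_z(x,y)=\pi(x)\pi(y)\,g(x)g(y)g(x')g(y')\,w(x;z)\,\frac{\gamma}{c(v,v')}$$

when $c(v,v')\ge\gamma$, and $\mu_z(x,y)=0$ otherwise. The norm of this part equals

$$\frac1\gamma\,\mathbb E\sum_zQ(z)\sum_u\Big|\sum_{v,y}\mu_z(x,y)\big(\rho(x)-\rho(y')\big)\Big|. \tag{4}$$

Because $\pi(x)\pi(y)=\pi(x')\pi(y')$, we have $\mu_z(x,y)\le\min\{P(x)P(y),P(x')P(y')\}$. Now expand

$$\rho(x)-\rho(y')=\rho(x)\big(1-\rho(y)\big)+\big(\rho(x)\rho(y)-\rho(x')\rho(y')\big)+\rho(y')\big(\rho(x')-1\big).$$

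Each of the three terms contributes at most $\eta/\gamma$ to (4):

- For the first, move the sum over $v$ outside the absolute value. Then apply Lemma 9 with the weight $\mu_z(x,y)/(P(x)P(y))$.
- For the second, move all sums outside and apply (E3).
- For the third, argue as for the first with $(y',x')$ in place of $(x,y)$. This is allowed because $y'$ also has phrase $u$.

Hence $\|dD\|\le2\gamma+3\eta/\gamma=5\sqrt\eta$. The phrases with $d(u)\ge\eta^{1/4}$ therefore contribute at most $5\eta^{1/4}$ to $\|D\|$. For every $u$, we have $\mathbb E\sum_zQ(z)|D(u,z)|\le2d(u)$, because $\mathbb E\rho=\mathbb Ea_S=1$. So the other phrases contribute at most $2\eta^{1/4}$. ∎

From now on let $\tau=\eta^{1/20}$.

**Lemma 11 (Merging two phrases).** *Let $A$, $B$ and $S=A\sqcup B$ be masks. Let $\mathcal E$ be the set of strings at which $\kappa_A,\kappa_B,\kappa_S$ are all at most $K$. Draw $Q$ and then $x\sim Q$. Then*

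$$\Pr\big[x\in\mathcal E\ \text{ and }\ a_A(x_A)\,a_B(x_B)<(1-\tau)\,a_S(x_S)\big]\le10K^2\tau .$$

*Proof.* In this proof crossovers are at $A$. Put

$$\pi=P_A\otimes P_{\bar A},\qquad \Gamma=P\,\mathbf 1_{\mathcal E},\qquad g=\Gamma/(K\pi),$$

with $g=0$ where $\pi=0$. Then $0\le g\le1$, and $\Gamma$ is at most each of $\Gamma_A,\Gamma_B,\Gamma_S$. The measure

$$\mu(x,y)=\pi(x)\pi(y)\,g(x)g(y)g(x')g(y')$$

satisfies

$$\mu(x,y)\le\Gamma(x)\Gamma(y),\qquad \mu(x,y)\le\Gamma(x')\Gamma(y'). \tag{5}$$

For a random function $F(x,y)$, define the seminorm

$$\|F\|_*=\mathbb E\sum_{u\in\Sigma^S}\Big|\sum_{(x,y):\,x_S=u}\mu(x,y)F(x,y)\Big|.$$

We compare consecutive functions in the list

$$F_0=a_S(x_S),\qquad F_1=\rho(x),\qquad F_2=\rho(x)\rho(y),$$

$$F_3=\rho(x')\rho(y'),\qquad F_4=\rho(x')\,a_A(x_A),\qquad F_5=a_B(x_B)\,a_A(x_A).$$

Note that $x_A=y'_A$ and $x_B=x'_B$. Put $\Delta=7K\eta^{1/4}$.

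1. By (5), $\sum_y\mu(x,y)=\Gamma_S(x)w(x)$ for a weight $w$. Lemma 10 for $S$ gives $\|F_0-F_1\|_*\le\Delta$.

2. By (5) and Lemma 9, $\|F_1-F_2\|_*\le\eta$.

3. By (5) and (E3), $\|F_2-F_3\|_*\le\eta$.

4. By (5), $\mu(x,y)=P(x')\,\Gamma_A(y')\,w(y';x')$ for a weight $w$. The pair $(x',y'_A)$ determines $x_S$, so grouping terms by this pair can only increase the seminorm. Lemma 10 for $A$, with $z=x'$, gives $\|F_3-F_4\|_*\le\Delta$.

5. Fix $x'$ and a phrase $u_1$ on $A$. By (5), the sum of $\mu$ over all $y'$ with $y'_A=u_1$ equals $\bar\Gamma_A(u_1)\,\Gamma_B(x')\,w(x';u_1)$ for a weight $w$. So $\|F_4-F_5\|_*$ equals
$$\mathbb E\sum_{u_1}\bar\Gamma_A(u_1)a_A(u_1)\sum_{u_2}\Big|\sum_{x':\,x'_B=u_2}\Gamma_B(x')\,w(x';u_1)\big(\rho(x')-a_B(u_2)\big)\Big|.$$
By (2), $\bar\Gamma_Aa_A\le Q_A$. Lemma 10 for $B$, with the weight $w(x';z_A)$, bounds this by $\Delta$.

The function $F_0-F_5$ depends on $(x,y)$ only through $x_S$. Adding the five bounds therefore gives

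$$\sum_{x,y}\mu(x,y)\,\mathbb E\big|a_S(x_S)-a_A(x_A)a_B(x_B)\big|\le3\Delta+2\eta\le23K\eta^{1/4}. \tag{6}$$

It remains to pass from $\mu$ to $Q$. Let $b(x_S)$ be the indicator of $a_A(x_A)a_B(x_B)<(1-\tau)a_S(x_S)$, and put $e(x)=\mathbb E[a_S(x_S)b(x_S)]$. By (2), $0\le e\le1$. By (6),

$$\sum_{x,y}\mu(x,y)e(x)\le23K\eta^{1/4}/\tau=23K\tau^4 .$$

Put $\phi=ge$. Using $e\le1$ and then Cauchy–Schwarz twice for the product measure $\pi$,

$$\sum_{x,y}\mu(x,y)e(x)\ \ge\ \sum_{x,y}\pi(x)\pi(y)\,\phi(x)\phi(y)\phi(x')\phi(y')\ \ge\ \Big(\sum_x\pi(x)\phi(x)\Big)^4 .$$

Hence $\sum_x\Gamma(x)e(x)\le K(23K)^{1/4}\tau\le3K^2\tau$.

The probability in the statement is $\mathbb E\sum_x\Gamma(x)\rho(x)b(x_S)$. The indicator $b$ depends on $x$ only through $x_S$. So Lemma 10, with $w=\mathbf 1_{\mathcal E}$, lets us replace $\rho(x)$ by $a_S(x_S)$ at a cost of $\Delta$. The probability is thus at most $3K^2\tau+\Delta\le10K^2\tau$. ∎

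*Proof of Theorem 8.* Draw $Q$ and then $x\sim Q$. We exclude three kinds of events.

- The width of $x$ exceeds $K$. By (E1) the law of $x$ is $P$, so this has probability $\zeta_P(K)$.
- The event of Lemma 11 occurs for some pair of masks. This has probability at most $10M^2K^2\tau$.
- For some singleton $S$, we have $\kappa_S(x)\le K$ and $(1-\tau)a_S(x_S)>1$.

For a fixed singleton, the last event has probability

$$\mathbb E\sum_{u\in\Sigma}\bar\Gamma_S(u)\,a_S(u)\,\mathbf 1\{a_S(u)-1>\tau a_S(u)\}\ \le\ \frac1\tau\sum_{u\in\Sigma}\mathbb E\,\bar\Gamma_S(u)\,|a_S(u)-1|.$$

Each term of the last sum is at most $\eta$, by Lemma 9 with the weight $\mathbf 1\{y_S=u,\ \kappa_S(y)\le K\}$. So the third kind has total probability at most $n|\Sigma|\eta/\tau\le n|\Sigma|\tau$.

Outside these events, take a bracketing of $x$ with $\kappa_S(x)\le K$ at every node. Then $(1-\tau)a_S\le a_Aa_B$ at each internal node, and $(1-\tau)a_S\le1$ at each leaf. There are $2n-1$ nodes, so

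$$\rho(x)=a_{[n]}(x)\le(1-\tau)^{-2n},\qquad\text{and hence}\qquad 1-1/\rho(x)\le2n\tau .$$

Since $\mathrm{TV}(Q,P)=\sum_xQ(x)\,(1-1/\rho(x))_+$, we obtain

$$\mathbb E\,\mathrm{TV}(Q,P)\le\zeta_P(K)+\big(10M^2K^2+n|\Sigma|+2n\big)\tau .$$

The theorem follows because $n\le M$. ∎

### 6.3 Getting PAC guarantees

*Proof of Theorem 5.* Take $Q$ from Lemma 7. By convexity, $\mathbb E\,\mathrm{TV}(\mathsf{Gen}_Z,P)\le\mathbb E\,\mathrm{TV}(Q,P)$. Apply Theorem 8. ∎

**Amplifying the confidence.** Draw $\lceil\varepsilon^{-2}\ln(1/\delta)\rceil$ independent training lists. On each call, let the sampler run Algorithm 1 on a uniformly chosen list. By convexity, its error is at most the average of the errors of the lists. These are i.i.d. in $[0,1]$. By Hoeffding's inequality, the error is at most $\zeta_P(K)+2\varepsilon$ with probability at least $1-\delta$. The random choices can be made with fair bits at an exponentially small cost in total variation.

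**Theorem 12.** *Let $L_0$ be the set of length-$n$ strings of a grammar in Chomsky normal form with at most $m$ nonterminals. Let $L\subseteq L_0$ satisfy $|L|\ge\alpha|L_0|>0$. Given $n,m,\alpha,\varepsilon,\delta$ and a checker for $L$, one can $(\varepsilon,\delta)$-PAC learn to sample $U_L$. The number of examples, the training time and the time per generated string are*

$$\mathrm{poly}\big(n,m,|\Sigma|,1/\alpha,1/\varepsilon,\log(1/\delta)\big).$$

*Every generated string lies in $L$.*

*Proof.* We have $U_L\le U_{L_0}/\alpha$. Apply Proposition 3(1) and Lemma 4 with $K=4mn^2/(\alpha\varepsilon)$ and $b=8n^2/\varepsilon$. This gives $\zeta_{U_L}(b^2K/\alpha)\le\varepsilon/2$. Now use Theorem 5 with accuracy $\varepsilon/4$, and amplify the confidence. The population never leaves $L$. ∎

The same argument applies to the distributions in Proposition 3(2) and 3(3), counting arithmetic on the checker's answers at unit cost.

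### 6.4 PAC learning to sample with only an ERM oracle

Let $P=U_L$. The strings that Algorithm 1 submits to its checker have a simple marginal law. Let $\mathcal H$ be the law of the hybrid $(y_S,x_{\bar S})$, where $x,y\sim P$ are independent and $S$ is a uniform mask. A draw from $\mathcal H$ costs two positive examples.

Call a set $h\subseteq\Omega$ a *$\beta$-checker* for $L$ if

$$P(h)\ge1-\beta\qquad\text{and}\qquad \mathcal H(h\setminus L)\le\beta .$$

Such a set may be exponentially larger than $L$. Let $\mathsf{Gen}^h_Z$ be the output law of Algorithm 1 when each exchange is made with probability $1/2$ if $x',y'\in h$, and is not made otherwise.

**Lemma 13.** *For $K\ge1$ and $\varepsilon\in(0,1)$, there are $N,T,1/\beta\le\mathrm{poly}(M,|\Sigma|,K,1/\varepsilon)$ such that every fixed $\beta$-checker $h$ satisfies*

$$\mathbb E_{Z\sim P^{\otimes N}}\,\mathrm{TV}(\mathsf{Gen}^h_Z,P)\le2\zeta_P(K)+\varepsilon .$$

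*Proof.* Put $K'=2K(8M/\varepsilon)^2$. Take $N$ and $T$ from Theorem 5 for $(K',\varepsilon/4)$, and let $\beta=\varepsilon/(2(N+8T+1))$. The distribution $P'=U_{L\cap h}$ satisfies $P'\le2P$ and $\mathrm{TV}(P',P)\le\beta$. By Lemma 4 and Theorem 5,

$$\mathbb E_{Z\sim P'^{\otimes N}}\,\mathrm{TV}(\mathsf{Gen}^{L\cap h}_Z,P')\le2\zeta_P(K)+\varepsilon/2 .$$

In this ideal run the population has law $P'^{\otimes N}$ at every step. So each of the at most $2T$ proposed strings has law at most $4\mathcal H$.

Run the algorithm with $h$ on the same data and coins. The two runs agree unless a proposal of the ideal run lies in $h\setminus L$. This has probability at most $8T\beta$, which bounds the expected distance between their output laws. Replacing $Z\sim P'^{\otimes N}$ by $Z\sim P^{\otimes N}$ costs at most $N\beta$, and replacing the target $P'$ by $P$ costs at most $\beta$. These three costs sum to $\varepsilon/2$. ∎

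Let $C$ be a finite class of polynomial-time evaluable concepts. As in the formal definition in [KLZ26], an *ERM oracle* takes a list of labelled strings and returns a concept in $C$ with the fewest mistakes. We call it on lists with repetitions, which need not be realizable.

**Lemma 14.** *If $L\in C$, then a $\beta$-checker can be found with probability at least $1-\delta$ using $\mathrm{poly}(\log|C|,1/\beta,\log(1/\delta))$ positive examples and at most $2/\beta+1$ ERM calls. It is an intersection of at most $2/\beta$ concepts.*

*Proof.* Let $k=\lfloor2/\beta\rfloor$. Draw $N_+=\lceil(k/\beta)\ln(2|C|/\delta)\rceil$ positive examples. Draw

$$N_-=\big\lceil2\beta^{-2}\big(k\ln(|C|+1)+\ln(2/\delta)\big)\big\rceil$$

independent hybrids, with empirical law $\widehat{\mathcal H}$. By union bounds and Hoeffding's inequality, both of the following hold with probability at least $1-\delta$:

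- every concept that accepts all the positive examples has $P$-mass at least $1-\beta/k$;
- every intersection $h$ of at most $k$ concepts satisfies $\mathcal H(h\setminus L)\le\widehat{\mathcal H}(h\setminus L)+\beta/2$.

Start with $h=\Omega$. Call ERM on $N_-+1$ copies of each positive example, together with the hybrids in $h$, labelled negative. The concept $L$ makes at most $N_-$ mistakes. So the returned concept $c$ accepts every positive example, and it rejects at least as many of these hybrids as $L$ does.

If $c$ rejects at least $\beta N_-/2$ of them, replace $h$ by $h\cap c$ and repeat. Otherwise stop. There are at most $k$ updates, and at the end $\widehat{\mathcal H}(h\setminus L)<\beta/2$. The two properties above show that $h$ is a $\beta$-checker. ∎

**Theorem 15.** *Suppose that $\zeta_{U_L}(K)\le\varepsilon/4$ for every $L\in C$. Given an ERM oracle, one can $(\varepsilon,\delta)$-PAC learn to sample $C$ from positive examples in oracle time*

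$$\mathrm{poly}\big(M,|\Sigma|,K,\log|C|,1/\varepsilon,\log(1/\delta)\big).$$

*The sampler makes no oracle calls.*

*Proof.* Take $\beta$ from Lemma 13 with accuracy $\varepsilon/4$. Find a $\beta$-checker by Lemma 14, with failure probability $\delta/2$. Use it in Algorithm 1 on fresh examples, and amplify as in Section 6.3 with accuracy $\varepsilon/4$ and failure probability $\delta/2$. ∎

ERM need not be efficient for a given class. For some classes, however, a $\beta$-checker can be found directly.

**Corollary 16.** *For fixed $k$, every family of $k$-CNF formulas of polynomial width can be PAC learned to sample in polynomial time, with no oracle.*

*Proof.* Following [Val84], let $h$ be the conjunction of all clauses of at most $k$ literals that the examples satisfy. Then $h\subseteq L$. There are $2^{O(n^k)}$ possible conjunctions, so $O((n^k+\log(1/\delta))/\beta)$ examples give $P(h)\ge1-\beta$ with probability at least $1-\delta/2$. Continue as in Theorem 15. ∎

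In contrast, general 3-CNF formulas are cryptographically hard to learn to sample [DDS15].

### 6.5 The assumptions cannot be dropped

Examples are necessary in Theorem 12. A single string has a grammar of size $O(n)$, and finding it with a checker takes exponentially many queries. We next show that the dependence on the width is necessary.

**Proposition 17.** *Let $\Lambda\le2^n$ be a power of two, and consider all $L\subseteq\{0,1\}^n$ of size $2^n/\Lambda$. Each satisfies $\zeta_{U_L}(4\Lambda n^4/\varepsilon^2)\le\varepsilon$. Suppose an algorithm $(1/2,1/3)$-PAC learns to sample all of them with a checker, from at most $2^n/(4\Lambda)$ examples. Then training and generating one string together take at least $\Lambda/6-1$ queries in the worst case.*

*Proof.* Every string has width $1$ under the uniform distribution on the cube, so Lemma 4 gives the first claim.

Choose $L$ uniformly, let $E$ be the set of examples, and let $q$ bound the number of queries. The guarantee implies that the generated string lies in $L\setminus E$ with probability at least $\frac23(\frac34-\frac12)=\frac16$.

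Now fix the examples and all coins. Follow the computation in which every query outside $E$ is answered negatively. It names at most $q+1$ strings, counting the output. Given the examples, each of them lies in $L\setminus E$ with probability at most $1/\Lambda$. If none does, this is the true computation and its output is not in $L\setminus E$. Hence $(q+1)/\Lambda\ge1/6$. ∎

Finally, some oracle is needed. We adapt the argument of Daniely and Vardi [DV21], under their assumption on local pseudorandom generators:

> For every constant $s>1$ there are a constant $k$ and a predicate $\varphi:\{0,1\}^k\to\{0,1\}$ with the following property. Draw $\sigma\in\{0,1\}^n$ uniformly, and draw $n^s$ independent uniform $k$-tuples $e$ of distinct indices. Given the tuples, no polynomial-time algorithm distinguishes the bits $\varphi(\sigma_e)$ from uniform bits with advantage above $1/3$.

**Proposition 18.** *Under this assumption, no $\mathrm{poly}(n,m)$-time algorithm that uses only examples $(10^{-4},10^{-4})$-PAC learns to sample the length-$n$ languages of $m$-state deterministic automata.*

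*Proof.* Suppose one runs in time $(nm)^c$. Take $s=3c+1$ and the corresponding $k,\varphi$. Fix $k$ disjoint blocks in $[n]$, each of size $2^b$, where $n/(2k)<2^b\le n/k$. Call a tuple *usable* if its $j$-th index lies in the $j$-th block for every $j$. There are $J=2^{kb}\le n^k$ usable tuples, and they form a constant fraction of all tuples.

Let $L_\sigma$ consist of the binary encodings of the usable tuples $e$, each followed by $\varphi(\sigma_e)$ and padded with zeros to length $n$. An automaton with $O(2^kn)$ states recognizes it. So for large $n$ the learner runs in time at most $n^{3c}$, and with high probability the challenge contains more usable tuples than that.

Run the learner for this long on the usable labelled tuples, holding out one tuple $e$. Generate $100J$ strings, and accept if the first one that begins with $e$ carries the held-out bit. If the bits are uniform, we accept with probability at most $1/2$.

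Otherwise, suppose the sampler is $10^{-4}$-close to $U_{L_\sigma}$. By Markov's inequality, all but a $0.0102$ fraction of the tuples $e$ have two properties. The correct string beginning with $e$ has probability at least $1/(2J)$. The other strings beginning with $e$ have total probability at most $1/(100J)$. So we accept with overall probability at least $0.95$, contradicting the assumption. ∎

## 7 Conclusion

A distribution can be generated from examples and a checker whenever its typical strings split into phrases that depend weakly on their contexts. This includes every context-free language, and it requires no knowledge of how the strings split.

Three questions remain. Can the checker be confined to training while keeping polynomial time for all grammars? Can the masks be learned when the coordinates have no known order? Finally, how large must the population really be? We expect it to be far smaller than our bound.

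## References

- [ACJR21] M. Arenas, L. A. Croquevielle, R. Jayaram, C. Riveros. #NFA admits an FPRAS. *J. ACM*, 2021.
- [AK95] D. Angluin, M. Kharitonov. When won't membership queries help? *JCSS*, 1995.
- [Ang87] D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 1987.
- [CE07] A. Clark, R. Eyraud. Polynomial identification in the limit of substitutable context-free languages. *JMLR*, 2007.
- [CM16] O. Catoni, T. Mainguy. Markov substitute processes: a new model for linguistics and beyond. Preprint, 2016.
- [CS24] P. Caputo, A. Sinclair. Nonlinear dynamics for the Ising model. *STOC*, 2024.
- [DDS15] A. De, I. Diakonikolas, R. Servedio. Learning from satisfying assignments. *SODA*, 2015.
- [DV21] A. Daniely, G. Vardi. From local pseudorandom generators to hardness of learning. *COLT*, 2021.
- [GJKSM97] V. Gore, M. Jerrum, S. Kannan, Z. Sweedyk, S. Mahaney. A quasi-polynomial-time algorithm for sampling words from a context-free language. *Information and Computation*, 1997.
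- [HKKT18] S. Hanneke, A. Kalai, G. Kamath, C. Tzamos. Actively avoiding nonsense in generative models. *COLT*, 2018.
- [HMVZ26] S. Hanneke, A. Mehrotra, G. Velegkas, M. Zampetakis. What is learnable in Valiant's theory of the learnable? arXiv:2605.13840.
- [KLV25] F. Koehler, H. Lee, T.-D. Vuong. Efficiently learning and sampling multimodal distributions with data-based initialization. *COLT*, 2025.
- [KLZ26] A. Kalavasis, S. Li, M. Zampetakis. PAC learning to sample: on computational aspects of language generation. arXiv:2611.33464.
- [KM24] J. Kleinberg, S. Mullainathan. Language generation in the limit. *NeurIPS*, 2024.
- [LMRRW24] K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman, D. X. Wu. Locally stationary distributions. *FOCS*, 2024.
- [LW00] F. Liang, W. H. Wong. Evolutionary Monte Carlo. *Statistica Sinica*, 2000.
- [MdC26] K. S. Meel, A. de Colnet. #CFG and #DNNF admit FPRAS. *SODA*, 2026.
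- [Mon08] A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 2008.
- [ORW85] W. Ogden, R. Ross, K. Winklmann. An "interchange lemma" for context-free languages. *SIAM J. Computing*, 1985.
- [RRS98] Y. Rabani, Y. Rabinovich, A. Sinclair. A computational view of population genetics. *Random Structures & Algorithms*, 1998.
- [RT12] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
- [RV26] A. Risteski, T.-D. Vuong. A computational phase transition for learning-to-sample from Ising models. arXiv:2605.24752.
- [Val84] L. Valiant. A theory of the learnable. *Communications of the ACM*, 1984.
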